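\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Extended Mean Field Games Without Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
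\maketitle

\begin{abstract}
Carmona, Tangpi and Zhang proved that discounted extended mean field games have a solution when the Hamiltonian has a unique maximizer. We prove a converse for games with unit volatility and a compact action set, in which the drift and the action dependent part of the reward are functions of the action alone. A solution exists for every initial law and every bounded coupling that depends continuously on the state law and the mean drift if and only if the Hamiltonian is differentiable. If it is not, some Markovian coupling, quadratic in the mean drift and discontinuous in the state, leaves the game without an equilibrium even in relaxed controls. For two particular Hamiltonians we give time homogeneous examples, one polynomial and one smooth and periodic. They show that the existence theorem of Carmona and Lacker fails under its stated hypothesis of convex sets of maximizers. For non extended games in the same class, with path dependent couplings, we show that convexity of the sets of optimal drifts is necessary for a general existence theorem in strict controls.
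\end{abstract}

\section{Introduction}

In the mean field games of Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}, a player responds to the distribution of the states of the population. A game is called \emph{extended}, or a mean field game of controls, if rewards also depend on the distribution of the actions \cite{GV,CL}. This is the usual situation when players interact through a price.

\subsection{Generalities on existence for extended games}

When only the states interact, Lacker \cite{La} showed that equilibria in relaxed controls exist without any convexity assumption. For extended games in the weak formulation, Carmona and Lacker \cite[Theorem 3.5]{CL} state that a solution exists as soon as the sets of maximizers of the Hamiltonian are convex.

Carmona, Tangpi and Zhang \cite{CTZ} carried the weak formulation over to the discounted infinite horizon and obtained two separate theorems. For non extended games they assume that the sets of optimal drifts are convex. For extended games they assume that the maximizer is unique. They attribute the stronger hypothesis to a lack of compactness, and observe in \cite[Section 3.5.1]{CTZ} that sets of optimal controls are in general closed but not compact.

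Other existence results for extended games work with a regular Hamiltonian, as in Cardaliaguet and Lehalle \cite{CaLe} and Kobeissi \cite{Ko}. The recent weak formulation of Horst and Sato \cite{HS} assumes that the optimal drift is Lipschitz in the adjoint variable. Without such hypotheses, Djete \cite{Dj} obtains $\eps$-equilibria for every $\eps>0$, and measure-valued equilibria in which the law of the actions is replaced by a Young measure. These results do not decide whether the stronger hypothesis of \cite{CTZ} is needed, and the statement in \cite{CL} suggests that it is not.

\subsection{Framework of the paper}

We consider the dynamics and reward
\[
dX_t=b(\alpha_t)\,dt+dW_t,\qquad
\E\int_0^T e^{-\lambda t}\big(\ell(\alpha_t)+F(t,X,\mu,q_t)\big)\,dt,
\]
where $T\le\infty$, $\mu$ is the law of the population's state and $q_t$ is the law of its action. We fix the individual data $b$ and $\ell$ and ask whether the game is solvable for every initial law and every coupling $F$.

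The maximizers of the Hamiltonian do not depend on $q$, so there is no instantaneous fixed point equation for $q_t$ that could fail. The noise is nondegenerate, the actions are bounded, and in the extended games we let the players randomize. We know of no earlier example of non existence under these conditions.

\subsection{Summary of the results}

Within this class of games we prove the following.
\begin{itemize}
\item Solvability for all initial laws and all bounded couplings that depend continuously on the state law and the mean drift is equivalent to differentiability of the Hamiltonian.
\item For two specific Hamiltonians with convex sets of maximizers, existence fails with smooth time homogeneous data.
\item For non extended games, solvability in strict controls for all bounded path dependent couplings that are continuous in the law is equivalent to convexity of the sets of optimal drifts.
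\end{itemize}
In both equivalences, sufficiency comes from \cite{CTZ}. Our contribution is necessity.

\subsubsection{The extended game}

At a kink of the Hamiltonian the players are indifferent between several drifts. Weak incentives can then force the population to solve an implicit differential equation, and we choose one that has no solution. Its approximate solutions have a mean drift that oscillates faster and faster in time. Individual randomization cannot reproduce this, because it averages out at each instant. Theorem \ref{thm:main} carries out this plan for an arbitrary kink, in every dimension, with a Markovian coupling of degree two in the mean drift. Degree one is never enough to rule out relaxed solutions (Proposition \ref{prop:affine}).

Sawtooth functions as an obstruction to existence go back to Young \cite{Yo}. The idea of letting their frequency depend on the population is taken from Khan, Rath and Sun \cite{KRS}, who used it to rule out pure equilibria in static games where mixed equilibria do exist. To enforce constraints on the population we use variants of the monotonicity argument of \cite{LL}.\subsubsection{Explicit examples and non extended games}

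Theorems \ref{thm:poly} and \ref{thm:smooth} give a polynomial game in dimension four and a smooth periodic game in dimension two. Neither has a relaxed solution for any horizon. Both are counterexamples to \cite[Theorem 3.5]{CL}. They do not concern the cases of a unique maximizer or of no interaction through the controls. Theorem \ref{thm:nonext} treats non extended games.

Section \ref{sec:prelim} contains the definitions and statements. The characterization is proved in Section \ref{sec:main}. The two examples are treated in Section \ref{sec:ex}, whose first half can be read on its own. Section \ref{sec:rest} deals with affine couplings and non extended games. Two heat kernel estimates are deferred to Appendix \ref{app:heat}.

\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Notation}

We write $\cC=C([0,\infty);\R^d)$, $\cP(E)$ for the probability measures on $E$, and $\ip{\phi}{m}=\int\phi\,dm$. The time $t$ marginal of $\mu\in\cP(\cC)$ is $\mu_t$. Following \cite{CTZ}, we say that $\mu^n\to\mu$ \emph{locally setwise} if $\ip{\phi}{\mu^n}\to\ip{\phi}{\mu}$ for every bounded Borel $\phi$ that depends on the path only up to a finite time. The centered Gaussian density with covariance $tI$ is $G_t$, in the dimension of its argument. The first basis vector of $\R^d$ is $\ee$.

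\subsection{Probabilistic setup}

Fix $\lambda>0$, $T\in(0,\infty]$, a compact subset $A$ of a normed space, and continuous maps $b:A\to\R^d$ and $\ell:A\to\R$. Set
\[
H(z)=\max_{a\in A}\{\ell(a)+z\cdot b(a)\},\qquad
\cA(z)=\operatorname*{arg\,max}_{a\in A}\{\ell(a)+z\cdot b(a)\},\qquad
B(z)=b(\cA(z)).
\]
The function $H$ is convex and Lipschitz, and its subdifferential at $z$ is the convex hull of $B(z)$. Thus $H$ is differentiable at $z$ exactly when $B(z)$ is a single point.

Let $\upsilon\in\cP(\R^d)$. A \emph{relaxed control} $\rho$ consists of a filtered probability space, a Wiener process $W$, an initial state $X_0\sim\upsilon$ known at time zero, and a progressively measurable $\cP(A)$ valued process $(\rho_t)$. Its state is
\[
X_t=X_0+\int_0^t\beta_s\,ds+W_t,\qquad \beta_s=\ip{b}{\rho_s}.
\]
We write $\E^\rho$ for the expectation and $\mu^\rho$ for the law of $X$. The control is \emph{strict} if $\rho_t$ is the Dirac mass at a progressively measurable functional $\alpha_t$ of $X$. By Girsanov's theorem every such functional defines a control. These are the controls used in \cite{CL,CTZ}.

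\subsection{Extended mean field games}

\begin{definition}
A coupling $F:[0,\infty)\times\cC\times\cP(\cC)\times\cP(A)\to\R$ is \emph{admissible} if
\begin{itemize}
\item[(i)] it is bounded and measurable, and at time $t$ it depends on $x$ and $\mu$ only through their restrictions to $[0,t]$;
\item[(ii)] for each $(t,x)$ it is sequentially continuous in $(\mu,q)$, for local setwise convergence of $\mu$ and weak convergence of $q$.
\end{itemize}
It is a \emph{mean drift coupling} if $F=\hat F(t,x,\mu,\ip{b}{q})$ for a function $\hat F$ with the corresponding properties. It is \emph{Markovian} if it depends on $(x,\mu)$ only through $(x_t,\mu_t)$.
\end{definition}

Games with an admissible coupling satisfy Assumptions 2.2, 2.4 and 2.11 of \cite{CTZ}. Given $\mu$ and a measurable flow $(q_t)$, put
\[
J^{\mu,q}(\rho)=\E^\rho\int_0^Te^{-\lambda t}\big(\ip{\ell}{\rho_t}+F(t,X,\mu,q_t)\big)\,dt .
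\]

\begin{definition}
Let $\hat\rho$ be a relaxed control, $\mu=\mu^{\hat\rho}$ and $q_t=\E^{\hat\rho}[\hat\rho_t]$. We call $\hat\rho$ a \emph{relaxed solution} if $J^{\mu,q}(\hat\rho)\ge J^{\mu,q}(\rho)$ for every strict control $\rho$. A relaxed solution that is strict is called a \emph{solution}.
\end{definition}

Solutions are those of \cite[Definition 2.1]{CTZ} and \cite[Definition 3.4]{CL}. A relaxed solution is tested only against strict deviations, which makes our negative results stronger. In the present setting the two existence theorems of \cite{CTZ} read as follows.

\begin{theorem}[{\cite[Theorems 2.6 and 2.8]{CTZ}}]\label{thm:ctz}
Let $\upsilon$ be arbitrary and $F$ admissible. A solution exists if every $\cA(z)$ is a single point. A solution also exists if $F$ does not depend on $q$ and every $B(z)$ is convex.
\end{theorem}

This is stated there for $T=\infty$. The case $T<\infty$ follows on replacing $F$ by $F\one_{\{t\le T\}}$.

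\subsection{Main results}

\subsubsection{The characterization}

\begin{theorem}\label{thm:main}
For any $d,A,b,\ell,\lambda$ and $T$ as above, the following are equivalent.
\begin{itemize}
\item[(a)] $H$ is differentiable on $\R^d$.
\item[(b)] A solution exists for every initial law and every mean drift coupling.
\item[(c)] With $\upsilon$ uniform on $[-3,0]^d$, a relaxed solution exists for every Markovian mean drift coupling that is a polynomial of degree at most two in $\ip{b}{q}$.
\end{itemize}
\end{theorem}

For example, if $b$ is not constant, then (a) fails whenever $A$ is finite and whenever $\ell=0$. Together with Theorem \ref{thm:ctz}, we obtain that Assumption 2.5 of \cite{CTZ} is sharp.

\begin{corollary}
Suppose that $b$ is injective. A solution exists for every initial law and every admissible coupling if and only if every $\cA(z)$ is a single point.
\end{corollary}

The degree in (c) cannot be lowered, by the standard compactness argument.

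\begin{proposition}\label{prop:affine}
Let $F=F_0(t,x,\mu)+\sum_{i=1}^dF_i(t,x,\mu)\ip{b_i}{q}$ with admissible $F_0,\dots,F_d$. Then a relaxed solution exists for every initial law.
\end{proposition}

\subsubsection{Time homogeneous examples}

The coupling that we build for Theorem \ref{thm:main} depends on time and jumps across three hyperplanes in the state. Both \cite{CL} and \cite{CTZ} allow this. We do not know whether it can be made continuous in the state for every non differentiable $H$. For the following two Hamiltonians, smoothness does not restore existence.

In the first example we identify $\R^4$ with $\mathbb{C}\times\R\times\R$ and write $x=(x_1,x_2,x_3)$ with $x_1\in\mathbb{C}$. The dot denotes the real inner product.

\begin{theorem}\label{thm:poly}
Let $A=\{|a_1|\le1\}\times[0,1]\times[-1,1]$, $b(a)=a$ and $\ell(a)=-a_2^2/(2\lambda)$, and let $\upsilon$ have mean zero. Let $F=x_t\cdot\Psi(y,v)$, where $y$ is the mean of $\mu_t$, $v$ is the mean of $q$, and
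\[
\Psi(y,v)=\Big(iy_1+(v_2+\lambda y_3)(1-v_1),\ \ 1-|v_1|^2,\ \ 1-|v_1|^2-v_2-v_3\Big).
\]
Then there is no relaxed solution, for any $\lambda>0$ and any $T\in(0,\infty]$.
\end{theorem}

This coupling is unbounded. The next one is admissible.

\begin{theorem}\label{thm:smooth}
Let $d=2$, $A=[-1,1]^2$, $b(a)=a$, $\ell=0$ and $X_0=0$. Put $\phi(x)=(\sin x_1,\sin x_2)$ and $\zeta(x)=2-2\cos x_1$. There is $\Psi\in C^\infty(\R^5;\R^2)$ such that the game with coupling
\[
F=\phi(x_t)\cdot\Psi\big(\ip{\zeta}{\mu_t},\ip{\phi}{\mu_t},\ip{b}{q}\big),
\]
or with any positive multiple of it, has no relaxed solution for any $\lambda>0$ and any $T\in(0,\infty]$.
\end{theorem}

\begin{remark}
Theorem 3.5 of \cite{CL} asserts existence for $T<\infty$ under three assumptions. Assumption (S) asks for a compact convex $A$, a bounded drift relative to the volatility, a reward in which $a$ and $q$ are separated, and growth controlled by a weight $\psi$. Assumption (E) is sequential continuity in $(\mu,q,a)$. Assumption (C) is convexity of the sets of maximizers.

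Take running reward $e^{-\lambda t}(\ell+F)$, zero terminal reward and $X_0=0$. Then (S) and (E) hold with $\psi(x)=1+\sup_{t\le T}|x_t|^2$ in Theorem \ref{thm:poly}, and with $\psi=1$ in Theorem \ref{thm:smooth}. Condition (C) holds because $b$ is linear and $\ell$ is concave. Hence that theorem is false as stated.
\end{remark}

\subsubsection{Non extended games}

\begin{theorem}\label{thm:nonext}
Fix any initial law. A solution exists for every admissible coupling that does not depend on $q$ if and only if every $B(z)$ is convex. If some $B(z)$ is not convex, existence fails for a path dependent coupling that is affine in $\mu$ and Lasry--Lions monotone.
\end{theorem}

Here relaxed solutions always exist, by Proposition \ref{prop:affine}. The two hypotheses in Theorem \ref{thm:ctz} therefore exclude different obstructions, and randomization removes only one of them.

\section{Proof of the characterization}\label{sec:main}

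\subsection{The differentiable case}

Suppose that (a) holds. Use $\hat A=\{(b(a),\ell(a)):a\in A\}\subset\R^{d+1}$ as the action set, with the coordinate projections as drift and reward. The only maximizer at $z$ is then $(\nabla H(z),H(z)-z\cdot\nabla H(z))$. A mean drift coupling is admissible for this new game, so Theorem \ref{thm:ctz} provides a solution. Composing it with a Borel section $\hat A\to A$ proves (b). Clearly (b) implies (c). The rest of this section shows that (c) fails when (a) does.

\subsection{Two elementary tools}

The first tool prescribes the value function. Let $U(t,x)$ be a finite sum of products $k(t)\phi(x_i)$. Here $k$ is Lipschitz and vanishes from some finite time $t_1\le T$ on, and $\phi$ is bounded with a bounded Lipschitz derivative. Put
\[
\cN[U]=\lambda U-\partial_tU-\tfrac12\Delta U-H(\nabla U).
\]
It\^o's formula for $e^{-\lambda t}U(t,X_t)$ gives, for every relaxed control,
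\begin{equation}\label{eq:verif}
\E^\rho\int_0^Te^{-\lambda t}\big(\ip{\ell}{\rho_t}+\cN[U](t,X_t)\big)\,dt=\ip{U(0,\cdot)}{\upsilon}-\cR_U(\rho),
\end{equation}
where
\[
\cR_U(\rho)=\E^\rho\int_0^Te^{-\lambda t}\big(H(\nabla U(t,X_t))-\ip{\ell}{\rho_t}-\nabla U(t,X_t)\cdot\beta_t\big)\,dt\ge0 .
\]
The regret $\cR_U(\rho)$ vanishes exactly when $\rho_t$ is carried by $\cA(\nabla U(t,X_t))$ almost everywhere.

The second tool is a family of sawtooth functions. For $n\ge1$ let $I_n=(2\cdot4^{-n},3\cdot4^{-n})$. Let $\iota_n$ be the continuous function that equals $1$ on $I_n$, vanishes outside $[4^{-n},4^{1-n}]$, and is affine on the two remaining intervals. Define
\[
h(t,p)=\sum_{n\ge1}\iota_n(p)\dist(t,4^{-n}\mathbb{Z}).
\]
We will use three facts.
\begin{itemize}
\item[(h1)] $h$ is $1$-Lipschitz in each variable. It vanishes if $t=0$ or if $p\le0$.
\item[(h2)] For $p\in I_n$ we have $h(t,p)=\dist(t,4^{-n}\mathbb{Z})$, which has slope $\pm1$.
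\item[(h3)] Suppose that a Lipschitz function starts at $0$ and has a negative derivative at almost every time at which its value lies in $\bigcup_nI_n$. Then it is never positive, since otherwise it would cross some $I_n$ upwards.
\end{itemize}

\subsection{Construction of the coupling}\label{sec:constr}

Let $H$ be non differentiable at $\bar z$ and let $\upsilon$ be uniform on $[-3,0]^d$. Relabel the coordinates so that $b_1$ is not constant on $\cA(\bar z)$. Let $a_+$ maximize and $a_-$ minimize $b_1$ on that set. Replacing $b$ by $b-b(a_+)$ and $X_t$ by $X_t-tb(a_+)$ changes neither the sets $\cA(z)$ nor the class of games in (c). We may therefore assume that
\[
b(a_+)=0,\qquad b_1(a_-)=-16c\quad\text{with } c>0 .
\]
The function $g(s)=H(\bar z+s\ee)-H(\bar z)$ is then convex and nonnegative, and $g(s)=o(s)$ as $s\downarrow0$.

Fix $0<t_0\le\min\{1/10,\,T/2,\,\lambda^{-1}\log2\}$ so small that Lemma \ref{lem:density} applies on $(0,t_0]$. The construction has three parameters, $\gamma,\eps\in(0,1]$ and $R\ge2$. Put
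\[
\delta=\eps+\frac{g(7\eps)}{\eps},\qquad \eta=\delta+\frac1{\eps R}.
\]
We can make $\eta$ as small as we like by choosing first $\eps$ and then $R$. Constants denoted by $C$ do not depend on $\gamma$, $\eps$, $R$ or on any control. If $a\in\cA(\bar z+s\ee)$, then $b_1(a)$ is a subgradient of $g$ at $s$. Hence
\begin{equation}\label{eq:slab}
0\le b_1(a)\le\delta\qquad\text{for }a\in\cA(\bar z+s\ee),\quad 0<s\le6\eps .
\end{equation}

\emph{The value functions.} Let $\kappa:\R\to\R$ be smooth and odd with $|\kappa''|\le1$. We require that $\kappa'$ equals $1$ on $[0,R]$, is nonincreasing on $[0,\infty)$ and vanishes beyond $R+2$. Let
\[
\omega(\xi)=(1-|\xi-1|)^+,\qquad \varphi(\xi)=\int_{-\infty}^\xi\omega,\qquad \varphi''=\omega'=\one_{(0,1)}-\one_{(1,2)} .
\]
When these functions are evaluated on $\R^d$, they act on the first coordinate. Put $u(x)=\sum_i\bar z_i\kappa(x_i)$, so that $\nabla u=\bar z$ on $Q=[-R,R]^d$. Let $\vartheta$ be smooth, equal to $1$ on $[0,t_0]$ and to $0$ on $[2t_0,\infty)$. For $p\in[-1,1]$ define
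\[
U^p(t,x)=\vartheta(t)\big(u(x)+\eps e^{\lambda t}(2+p)\varphi(x_1)\big).
\]

\emph{The statistics.} On $\R$ let
\[
D_t(\xi)=(G_t*\omega')'(\xi)=G_t(\xi)-2G_t(\xi-1)+G_t(\xi-2),\qquad j^0=-c\,\one_{[-2,0]} .
\]
For $m\in\cP(\R^d)$ and $q\in\cP(A)$ set
\begin{align*}
M(t,m)&=\ip{\omega'}{m-G_t*\upsilon}-\int_0^t\!\!\int_\R D_{t-s}\,j^0\,d\xi\,ds,\\
Y(t,m)&=\ip{\kappa}{m-\upsilon}+2ct,\\
\Gamma(q)&=\gamma\Big(\frac{\gamma^2}4-\big(\ip{b_1}{q}+2c\big)^2\Big).
\end{align*}
Let $P(t,m)$ be the point of $[-1,1]$ nearest to $M(t,m)/t$, with $P(0,m)=0$. We have $|\Gamma|\le C\gamma$, and we take $\gamma$ small enough that $|\Gamma|\le1$.

\emph{The coupling.} For $t\le t_0$, with $P=P(t,\mu_t)$ and $Y=Y(t,\mu_t)$, define
\begin{equation}\label{eq:F}
F(t,x,\mu,q)=\cN[U^p](t,x_t)\big|_{p=P}+\eps e^{\lambda t}\Big(\Gamma(q)\,\varphi(x_t)+t\big(\gamma h(t,P)-Y\big)\,\kappa(x_t)\Big).
\end{equation}
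For $t>t_0$ let $F=\cN[U^0](t,x_t)$. This function is bounded. For fixed $(t,x)$ it is a continuous function of $\ip{\omega'}{\mu_t}$, $\ip{\kappa}{\mu_t}$ and $\ip{b_1}{q}$, and it is quadratic in the last of these. It thus belongs to the class in (c).

The three terms have the following roles. The last one makes $Y$ follow $\gamma h(t,P)$, as long as the players remain indifferent between $a_+$ and $a_-$. The middle one detects whether $Y$ oscillates. On its own it would change the value function everywhere and destroy that indifference. The first term confines the change of the gradient to the slab $0<x_1<2$, provided that $P$ equals $\int_t^{t_0}\Gamma(q_s)ds$. We will see that the players next to the slab enforce this equality themselves. They are able to do so because $\omega'$ jumps at $0$.

Write $M^\rho_t=M(t,\mu^\rho_t)$ and $Y^\rho_t=Y(t,\mu^\rho_t)$. Let $j^\rho_t$ be the density of the signed measure $\E^\rho[\beta^1_t\one_{\{X^1_t\in\cdot\}}]$ on $\R$. Formula \eqref{eq:duhamel} gives
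\begin{equation}\label{eq:M}
M^\rho_t=\int_0^t\!\!\int_\R D_{t-s}\,(j^\rho_s-j^0)\,d\xi\,ds .
\end{equation}
The event $\{|X^1_t|>R\}$ has probability at most $C/R$. It\^o's formula therefore gives, for almost every $t\le t_0$,
\begin{equation}\label{eq:Y}
Y^\rho_0=0,\qquad |\dot Y^\rho_t-v^\rho_t|\le C\eta,\qquad\text{where }\ v^\rho_t:=\E^\rho[\beta^1_t]+2c=\int_\R(j^\rho_t-j^0)\,d\xi .
\end{equation}

\subsection{Three estimates for a relaxed solution}

Suppose that $\hat\rho$ is a relaxed solution, with laws $\mu$ and $q$. For $t\le t_0$ write $P_t=P(t,\mu_t)$ and define
\[
p_t=\int_t^{t_0}\Gamma(q_s)\,ds,\qquad w_t=P_t-p_t,\qquad
\psi_t=t\big(\gamma h(t,P_t)-Y^{\hat\rho}_t\big),\qquad \pi_t=\int_t^{t_0}\psi_s\,ds .
\]
Set $p_t=0$ for $t>t_0$. We want to prove that the errors $w$ and $\psi$ vanish. For $x\in\R^n\setminus\{0\}$ let
\begin{equation}\label{eq:Z}
Z_n(s,x)=\int_s^{t_0}w_t\,G_{t-s}(x)\,dt,\qquad
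\|w\|_*=\int_0^{t_0}\!\!\int_0^1|Z_1(s,\xi)|\,d\xi\,ds .
\end{equation}
We measure the errors by the finite quantities
\[
S=\|w\|_*+\int_0^{t_0}|\pi_t|\,dt,\qquad E=\int_0^{t_0}t\,w_t^2\,dt .
\]

Let $U^*(t,x)=U^{p_t}(t,x)$. Since $\dot p_t=-\Gamma(q_t)$, we have for $t\le t_0$
\[
\cN[U^*]=\cN[U^p]\big|_{p=p_t}+\eps e^{\lambda t}\Gamma(q_t)\varphi .
\]
For $t>t_0$ we have $\cN[U^*]=F$. Subtracting from \eqref{eq:F} and using \eqref{eq:verif}, we find that up to a constant independent of $\rho$,
\begin{equation}\label{eq:J}
J^{\mu,q}(\rho)=-\cR_{U^*}(\rho)+\eps\big(L(\rho)-N(\rho)\big).
\end{equation}
Here, with $K(t,x,p)=\eps^{-1}e^{-\lambda t}H(\nabla U^p(t,x))$,
\[
L(\rho)=\int_0^{t_0}\big(\psi_tY^\rho_t-\tfrac12w_tM^\rho_t\big)\,dt,\qquad
N(\rho)=\int_0^{t_0}\ip{K(t,\cdot,P_t)-K(t,\cdot,p_t)}{\mu^\rho_t}\,dt .
\]
We bound $L$ from above at $\hat\rho$, bound it from below at a deviation without regret, and show that $N$ matters little.

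\begin{lemma}\label{lem:upper}
$L(\hat\rho)\le C\gamma S-E/4$.
\end{lemma}

\begin{proof}
Since $P_t$ is the projection of $M^{\hat\rho}_t/t$ on an interval containing $p_t$, we have
\[
w_t\big(M^{\hat\rho}_t-tp_t\big)\ge tw_t^2 .
\]
By the definition of $\psi$ and (h1),
\[
\psi_t\big(Y^{\hat\rho}_t-\gamma h(t,p_t)\big)\le|\psi_t||w_t|-\frac{\psi_t^2}{t}\le\frac{tw_t^2}4 .
\]
Therefore
\[
L(\hat\rho)\le-\frac E4+\gamma\int_0^{t_0}\psi_t\,h(t,p_t)\,dt-\frac12\int_0^{t_0}w_t\,tp_t\,dt .
\]
The functions $h(t,p_t)$ and $tp_t$ vanish at $t=0$ and have Lipschitz constants at most $2$ and $C\gamma$. Integrating by parts bounds the last two terms by
\[
2\gamma\int_0^{t_0}|\pi_s|\,ds+C\gamma\int_0^{t_0}\Big|\int_s^{t_0}w_t\,dt\Big|\,ds .
\]
Finally $\int_s^{t_0}w_t\,dt=\int_\R Z_1(s,\xi)\,d\xi$, and Lemma \ref{lem:heat}(ii) applies.
\end{proof}

\begin{lemma}\label{lem:lower}
There is a strict control $\rho$ with $\cR_{U^*}(\rho)=0$ and $L(\rho)\ge(c/7-C\eta)S$.
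\end{lemma}

\begin{proof}
Put
\[
V(s,\xi)=\pi_s-\tfrac12\big(Z_1(s,\xi)-2Z_1(s,\xi-1)+Z_1(s,\xi-2)\big).
\]
By \eqref{eq:M}, \eqref{eq:Y} and Fubini's theorem, every control satisfies
\begin{equation}\label{eq:LV}
L(\rho)\ge\int_0^{t_0}\!\!\int_\R V\,(j^\rho_s-j^0)\,d\xi\,ds-C\eta S .
\end{equation}

If $t\le t_0$, $x\in Q$ and $x_1\notin(0,2)$, then $\nabla U^*(t,x)=\bar z$. At such points let $\rho$ play $a_-$ if $x_1\in[-2,0]$ and $V(t,x_1)<0$, and $a_+$ otherwise. Everywhere else let it play a Borel selection of $\cA(\nabla U^*(t,x))$. This feedback has no regret.

By \eqref{eq:slab}, the first coordinate of its drift differs from $-16c\,\one_{[-2,0]}(x_1)\one_{\{V<0\}}$ by at most $\delta+C\one_{Q^c}(x)\le C\eta(1+|x|)$. Let $m^1_s$ be the density of $X^1_s$. Lemma \ref{lem:density}(i) gives
\[
\big|j^\rho_s(\xi)+16c\,m^1_s(\xi)\one_{[-2,0]}(\xi)\one_{\{V(s,\xi)<0\}}\big|\le C\eta(1+|\xi|)e^{-|\xi|}.
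\]
By Lemma \ref{lem:heat}(ii), this error contributes at most $C\eta S$ to \eqref{eq:LV}. On $[-2,0]$ we have $m^1_s\ge1/8$, so the remaining integrand is $16c\,m^1_sV^-+cV\ge c|V|$. Thus
\[
L(\rho)\ge cI-C\eta S,\qquad I=\int_0^{t_0}\!\!\int_{-2}^0|V|\,d\xi\,ds .
\]

It remains to show that $S\le7I$. Omitting $s$, we have
\[
2\big(V(\xi-1)-V(\xi)\big)=Z_1(\xi)-3Z_1(\xi-1)+3Z_1(\xi-2)-Z_1(\xi-3).
\]
Take $L^1$ norms over $[0,t_0]\times[-1,0]$. As $Z_1$ is even in $\xi$, Lemma \ref{lem:heat}(i) yields
\[
2I\ge\Big(1-\frac3{10}-\frac3{100}-\frac1{1000}\Big)\|w\|_*\ge\frac23\|w\|_* .
\]
Taking the same norms in the definition of $V$ gives $\int_0^{t_0}|\pi_s|\,ds\le I+\|w\|_*\le4I$. Hence $S\le 7I$.
\end{proof}

\begin{lemma}\label{lem:nonlin}
Any two relaxed controls satisfy $|N(\rho)-N(\rho')|\le C\eta(S+E)$.
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} Let $H^n(z)$ be the mollification of $H$ at scale $n^{-2}$, evaluated at $z+\ee/n$. These functions are smooth and convex, have gradients bounded by $\sup|b|$, and converge uniformly to $H$. Let $g_n(s)=H^n(\bar z+s\ee)$. By convexity,
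\[
g_n'(0)\ge n\big(g_n(0)-g_n(-1/n)\big)\ge-\frac Cn,\qquad
g_n'(6\eps)\le\frac{g_n(7\eps)-g_n(6\eps)}\eps\le\delta-\eps+o(1).
\]
So $|g_n'|\le\delta$ on $[0,6\eps]$ for large $n$. It suffices to prove the estimate with $H^n$ in place of $H$ in the definition of $K$, keeping $p$, $P$ and the controls fixed. We write $H$ for $H^n$. Subscripts on $H$ denote partial derivatives, evaluated at $\nabla U^p(t,x)$.

Outside the slab $0<x_1<2$ the function $K$ does not depend on $p$. On the slab write $x=(x_1,\tilde x)$ and $k=\eps e^{\lambda t}(2+p)\in[\eps,6\eps]$. Then
\[
\nabla U^p=\big(\bar z_1+k\omega(x_1),\ \bar z_2\kappa'(x_2),\ \dots,\ \bar z_d\kappa'(x_d)\big).
\]
We have $|H_1|\le\delta$ if $x\in Q$. Otherwise $|\tilde x|\ge R$ and $|H_1|\le C$. Since $kH_{11}=\pm\partial_{x_1}(H_1)$ on each half of the slab, it follows that
\begin{equation}\label{eq:H11}
|H_1|\le C\eta(1+|\tilde x|),\qquad \int_0^2kH_{11}\,dx_1\le C\eta(1+|\tilde x|).
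\end{equation}

\emph{Step 2: the second order term.} On the slab,
\[
0\le\partial_p^2K=\eps e^{\lambda t}\omega^2H_{11}\le x_1^2\,kH_{11}.
\]
By \eqref{eq:H11} and Lemma \ref{lem:density}(ii), $\ip{\partial_p^2K(t,\cdot,p)}{\mu^\rho_t}\le C\eta t$ for all $p\in[-1,1]$. Let $r_t=\partial_pK(t,\cdot,p_t)=\omega H_1$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big|N(\rho)-\int_0^{t_0}w_t\ip{r_t}{\mu^\rho_t}\,dt\Big|\le C\eta E .
\end{equation}

\emph{Step 3: the derivatives of $r$.} The function $r$ is bounded and Lipschitz in $(t,x)$. Along $p=p_t$ we have $|\dot k|\le(\lambda+1)k$, and
\[
\partial_tr=\dot k\,\omega^2H_{11},\qquad \partial_1r=\omega'H_1+k\omega\omega'H_{11},\qquad
\partial_ir=\omega H_{1i}\,\bar z_i\kappa''(x_i)\quad(i\ge2).
\]
By \eqref{eq:H11},
\[
\int_\R\big(|\partial_tr|+|\partial_1r|\big)\,dx_1\le C\eta(1+|\tilde x|).
\]
For $i\ge2$ the derivative $\partial_ir$ vanishes unless $|x_i|\ge R$. Fix the other coordinates and substitute $z_1=\bar z_1+k\omega(x_1)$ and $z_i=\bar z_i\kappa'(x_i)$. Each map has two monotone pieces, and the image is a rectangle with sides $k$ and $|\bar z_i|$. Convexity gives $|H_{1i}|\le H_{11}+H_{ii}$, and $\nabla H$ is bounded. Hence
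\[
\iint|\partial_ir|\,dx_1\,dx_i\le\frac4k\iint(H_{11}+H_{ii})\,dz_1\,dz_i\le\frac{C(|\bar z_i|+k)}k\le\frac C\eps .
\]
We now integrate translates of these bounds against the density estimate of Lemma \ref{lem:density}(i). For $i\ge2$ we use that $e^{-|y_i|}\le(1+|x|)/R$ whenever $|y_i-x_i|\ge R$. For every $x\in\R^d$ we obtain
\begin{equation}\label{eq:BV}
\E^\rho\big[(|\partial_tr_s|+|\nabla r_s|)(X_s-x)\big]\le C\Big(\eta+\frac1{\eps R}\Big)(1+|x|)\le C\eta(1+|x|).
\end{equation}

\emph{Step 4: the first order term.} It\^o's formula for $s\mapsto(G_{t-s}*r_s)(X_s)$ gives
\[
\ip{r_t}{\mu^\rho_t}=\ip{G_t*r_0}{\upsilon}+\int_0^t\!\!\int_{\R^d}G_{t-s}(x)\,\E^\rho\big[\partial_tr_s(X_s-x)+\beta_s\cdot\nabla r_s(X_s-x)\big]\,dx\,ds .
\]
The first term does not depend on $\rho$. By Fubini's theorem, \eqref{eq:BV} and Lemma \ref{lem:heat}(ii),
\[
\Big|\int_0^{t_0}w_t\ip{r_t}{\mu^\rho_t-\mu^{\rho'}_t}\,dt\Big|
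\le C\eta\int_0^{t_0}\!\!\int_{\R^d}(1+|x|)|Z_d(s,x)|\,dx\,ds\le C\eta S .
\]
Together with \eqref{eq:taylor}, this proves the lemma.
\end{proof}

\subsection{Finishing the proof of Theorem \ref{thm:main}}

Compare $\hat\rho$ with the control of Lemma \ref{lem:lower}. By optimality, \eqref{eq:J} and the three lemmas,
\[
\Big(\frac c7-C\eta\Big)S\le C\gamma S-\frac E4+C\eta(S+E).
\]
Take $C$ large enough to serve also in \eqref{eq:Y}. Choose $\gamma$ with $C\gamma\le c/28$, and then $\eps$ and $R$ with $C\eta\le\min\{c/28,\,1/8,\,\gamma/4\}$. These choices do not depend on $\hat\rho$, and they force $S=E=0$. Thus $w=\psi=0$ almost everywhere. With $Y=Y^{\hat\rho}$ and $v=v^{\hat\rho}$, we have shown that on $[0,t_0]$
\[
Y_t=\gamma h(t,p_t),\qquad p_t=\gamma\int_t^{t_0}\Big(\frac{\gamma^2}4-v_s^2\Big)ds,\qquad |\dot Y_t-v_t|\le\frac\gamma4\ \text{ a.e.}
\]

This system has no solution. At almost every time with $p_t\in I_n$, (h2) gives $|\dot Y_t|=\gamma$. Hence $|v_t|\ge3\gamma/4$ and $\dot p_t>0$. Since $p_{t_0}=0$, (h3) applied in reversed time shows that $p\le0$ on $[0,t_0]$. Then $Y$ vanishes by (h1), so $|v_t|\le\gamma/4$ almost everywhere. This gives $p_0>0$, a contradiction. \qed

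\section{Proofs for the time homogeneous examples}\label{sec:ex}

\subsection{The polynomial game}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Suppose that there is a relaxed solution, and let $y(t)$ and $v(t)$ be its mean state and mean action. Then $y(0)=0$ and $\dot y=v$. Write $\Psi(t)=\Psi(y(t),v(t))$, which grows at most linearly, and put
\[
p(t)=\int_t^Te^{-\lambda(s-t)}\Psi(s)\,ds,\qquad \Gamma=1-|v_1|^2\in[0,1].
\]
For each component $j$ and each Lipschitz $w$ with $w(0)=0$, Fubini's theorem gives
\begin{equation}\label{eq:parts}
\int_0^Te^{-\lambda t}\,\Psi_j\cdot w\,dt=\int_0^Te^{-\lambda t}\,p_j\cdot\dot w\,dt .
\end{equation}
In particular the reward of a control $\rho$ equals $\E^\rho\int_0^Te^{-\lambda t}\ip{\ell+p(t)\cdot b}{\rho_t}\,dt$. The solution therefore uses only actions in the convex set $\cA(p(t))$. Hence $v(t)\in\cA(p(t))$ almost everywhere, and this condition splits into its three components.

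We also use the following fact. If $w$ is Lipschitz with $w(0)=0$, then
\begin{equation}\label{eq:coerc}
\int_0^Te^{-\lambda t}\,\dot w\cdot w\,dt\ge\frac\lambda2\int_0^Te^{-\lambda t}|w|^2\,dt .
\end{equation}

\emph{The second component.} Since $\lambda p_2\in[0,1]$, the optimal action is $v_2=\lambda p_2$. Thus $\dot v_2=\lambda(v_2-\Gamma)$.

\emph{The third component.} Let $w=y_3-\int_0^\cdot(\Gamma-v_2)\,ds$, so that $\Psi_3=-\dot w$. As $\Gamma-v_2\in[-1,1]$ is an allowed action, $p_3\dot w\ge0$. Now \eqref{eq:parts} and \eqref{eq:coerc} give $w=0$. It follows that $v_2+\lambda y_3$ is constant, equal to
\[
\theta:=\lambda p_2(0)=\lambda\int_0^Te^{-\lambda t}\big(1-|v_1|^2\big)\,dt\ge0 .
\]

\emph{The first component.} Suppose that $\theta>0$. The curve $y^*(t)=i\theta(1-e^{it/\theta})$ starts at $0$, has unit speed, and satisfies $iy^*+\theta(1-\dot y^*)=0$. For $w=y_1-y^*$ we thus have
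\[
\Psi_1\cdot w=(iw-\theta\dot w)\cdot w=-\theta\,\dot w\cdot w,\qquad p_1\cdot\dot w\ge0 .
\]
Again \eqref{eq:parts} and \eqref{eq:coerc} give $w=0$. Then $|v_1|=1$ almost everywhere, which means that $\theta=0$.

Suppose instead that $\theta=0$. Then $\Psi_1=iy_1$ is orthogonal to $y_1$, while $p_1\cdot v_1=|p_1|$. Taking $w=y_1$ in \eqref{eq:parts} gives $p_1=0$. Hence $\Psi_1=0$, so $y_1=0$ and $v_1=0$, which means that $\theta>0$. Both cases are contradictory.
\end{proof}

\subsection{The smooth periodic game}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Every open subset of $\R^3$ is the set where some smooth nonnegative function is positive. So there is a smooth function $\Phi(\tau,y)$ that has the same sign and the same zeros as $\frac14h(\tau,y_2)-y_1$. Let $\tau_0=10^{-8}$. Let $\chi$ be smooth and nonincreasing, positive on $(-\infty,\tau_0)$ and zero on $[\tau_0,\infty)$. Define
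\[
\Psi(\tau,y,v)=\chi(\tau)\big(\Phi(\tau,y),\ \Gamma(v_1)-v_2\big),\qquad \Gamma(s)=\tfrac14\big(\tfrac1{64}-s^2\big).
\]
Since $\ell=0$, multiplying $F$ by a positive number does not change the set of relaxed solutions.

Suppose that a relaxed solution exists, and let $\tau(t)$, $y(t)$ and $v(t)$ be the three arguments of $\Psi$ along it. It\^o's formula and $\sin^2x_1\le\zeta(x)$ give $|\dot\tau-1|\le\tau/2+2\sqrt\tau$. Hence $\dot\tau\in[0.9,1.1]$ whenever $\tau\le\tau_0$. So $\tau$ reaches $\tau_0$ at a time $t_*\le2\tau_0$ and never falls below it again. Put $t_1=\min\{t_*,T\}$. For any control, the moment $y^\rho(t)=\ip{\phi}{\mu^\rho_t}$ starts at $0$ and satisfies
\begin{equation}\label{eq:read}
\big|\dot y^\rho_i-\E^\rho[\beta^i_t]\big|\le\tfrac32\,\E^\rho|X^i_t|\le3\sqrt t\le10^{-3}\qquad(t\le t_1).
\end{equation}

Let $\psi(t)=e^{-\lambda t}\Psi(\tau(t),y(t),v(t))$, $\pi(t)=\int_t^{t_1}\psi\,ds$ and $S=\int_0^{t_1}(|\pi_1|+|\pi_2|)\,dt$. The reward of $\rho$ is
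\[
\int_0^{t_1}\psi\cdot y^\rho\,dt=\int_0^{t_1}\pi\cdot\dot y^\rho\,dt .
\]
By \eqref{eq:read}, the deterministic control with components $\operatorname{sgn}\pi_i(t)$ earns at least $0.9S$.

To bound the reward of the solution, consider the curve
\[
y_1^*=\tfrac14h(\tau,y_2),\qquad y_2^*=y_2+\int_0^\cdot\big(\Gamma(v_1)-v_2\big)\,ds .
\]
It starts at $0$, and $|\dot y^*_i|\le0.6$ by (h1) and \eqref{eq:read}. Let $w=y^*-y$. By the choice of $\Phi$ we have $\psi_1w_1\ge0$. Moreover $\psi_2w_2=e^{-\lambda t}\chi(\tau)\,\dot w_2w_2$ has a nonnegative integral over $[0,t_1]$, because the weight is nonincreasing and $w_2(0)=0$. The solution thus earns at most $\int_0^{t_1}\psi\cdot y^*\,dt\le0.6S$. Optimality forces $S=0$, so on $[0,t_1)$
\[
y_1=\tfrac14h(\tau,y_2),\qquad v_2=\Gamma(v_1)\quad\text{a.e.}
\]

At almost every time with $y_2\in I_n$, (h2) gives $|\dot y_1|\ge0.225$. By \eqref{eq:read} we get $|v_1|\ge0.22$, hence $\Gamma(v_1)<-0.008$ and $\dot y_2<0$. So $y_2\le0$ by (h3). Then $y_1=0$, hence $|v_1|\le10^{-3}$ and $\Gamma(v_1)>0.003$. This gives $\dot y_2>0$ almost everywhere, a contradiction.
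\end{proof}

\section{Affine couplings and non extended games}\label{sec:rest}

\begin{proof}[Proof of Proposition \ref{prop:affine}]
We follow the compactification method of \cite{EKNJ,La}. Since $A$ is compact and $b$ is continuous, the joint laws of $(X,\rho_t(da)dt)$ over all relaxed controls form a convex set $\mathcal K$, which is compact and metrizable for weak convergence. Along a convergent sequence in $\mathcal K$, the mean drifts converge weakly in $L^2(e^{-\lambda t}dt)$ and the expected discounted integrals of $\ell$ converge. On each interval $[0,t]$, the densities of the state laws with respect to the law of $X_0+W$ are bounded in $L^2$. They therefore converge weakly in $L^2$, and the state laws converge locally setwise.

Take two convergent sequences in $\mathcal K$, one for the population and one for the player, with state laws $\mu^n\to\mu$ and $\nu^n\to\nu$. For each $t$, the functions $F_i(t,\cdot,\mu^n)$ converge boundedly and pointwise, hence strongly in $L^2$. Thus $\ip{F_i(t,\cdot,\mu^n)}{\nu^n}$ tends to $\ip{F_i(t,\cdot,\mu)}{\nu}$ for each $t$, and so strongly in $L^2(e^{-\lambda t}dt)$. Its product with the mean drift then passes to the limit.

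The reward is therefore jointly continuous on $\mathcal K\times\mathcal K$, and it is affine in the law chosen by the player. The Kakutani--Fan--Glicksberg theorem gives a fixed point of the best response map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonext}]
Sufficiency is Theorem \ref{thm:ctz}. Suppose that $B(\bar z)$ is not convex. Choose $a_1,a_2\in\cA(\bar z)$ and positive weights with $\theta_1+\theta_2=1$ such that $\bar\beta=\sum_i\theta_ib(a_i)\notin B(\bar z)$.

Take $0<t_0<T/2$ and define $u$, $Q$ and $\vartheta$ as in Section \ref{sec:constr}, with $R$ so large that $\upsilon$ charges the interior of $Q$. Put $U=\vartheta u$. Let $\alpha^i$ be the feedback that plays $a_i$ on $[0,t_0]\times Q$ and a Borel selection of $\cA(\nabla U)$ elsewhere. It has no regret. Let $\nu^i$ be its state law and let $\nu=\sum_i\theta_i\nu^i$.

Choose continuous functions $\phi_n$ of $x|_{[0,t_0]}$, bounded by $1$, that separate laws on $C([0,t_0];\R^d)$. Define
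\[
F(t,x,\mu)=\cN[U](t,x_t)-\frac{e^{\lambda t}}{t_0}\one_{[t_0,2t_0]}(t)\sum_{n\ge1}2^{-n}\phi_n(x)\ip{\phi_n}{\mu-\nu}.
\]
This coupling is admissible and affine in $\mu$. It is also monotone, that is,
\[
\ip{F(t,\cdot,\mu)-F(t,\cdot,\mu')}{\mu-\mu'}\le0 .
\]

Let $\alpha$ be a solution with state law $\mu$. Compare it with $\alpha^1$ and $\alpha^2$, and average the two inequalities with weights $\theta_i$. By \eqref{eq:verif},
\[
\cR_U(\alpha)+\sum_{n\ge1}2^{-n}\ip{\phi_n}{\mu-\nu}^2\le0 .
\]
So $\alpha$ has no regret, and $\mu=\nu$ up to time $t_0$. Let $\Lambda^i$ be the density process of $\nu^i$ with respect to the driftless law. The density process of $\mu$ on $[0,t_0]$ is then $\sum_i\theta_i\Lambda^i$. As in the proof of \cite[Theorem 2.8]{CTZ}, comparing stochastic integrals gives
\[
b(\alpha_t)=\frac{\sum_i\theta_i\Lambda^i_t\,b(\alpha^i_t)}{\sum_i\theta_i\Lambda^i_t}\qquad\text{a.e. on }[0,t_0].
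\]
If $X_0$ lies in the interior of $Q$, the right hand side tends to $\bar\beta$ as $t\downarrow0$. Since $B(\bar z)$ is closed, we have $X_t\in Q$ and $b(\alpha_t)\notin B(\bar z)$ on a set of times and paths of positive measure. This contradicts $\cR_U(\alpha)=0$.
\end{proof}

\appendix

\section{Heat kernel estimates}\label{app:heat}

For every relaxed control and every bounded Borel $\phi$,
\begin{equation}\label{eq:duhamel}
\ip{\phi}{\mu^\rho_t}=\ip{\phi}{G_t*\upsilon}+\int_0^t\E^\rho\big[\beta_s\cdot\nabla(G_{t-s}*\phi)(X_s)\big]\,ds .
\end{equation}
This is It\^o's formula when $\phi$ is continuous, and the general case follows by a monotone class argument.

\begin{lemma}\label{lem:density}
Let $\upsilon$ be uniform on $[-3,0]^d$. There are $C$ and $t_0>0$, depending only on $d$ and $\sup|b|$, with the following property. Under any relaxed control and for $0<t\le t_0$, the state $X_t$ has a density $m_t$, and
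\begin{itemize}
\item[(i)] $m_t(x)\le Ce^{-|x_1|-\dots-|x_d|}$;
\item[(ii)] $x_1^2\,m_t(x)\le Ct\,e^{-|x_2|-\dots-|x_d|}$ for $x_1\ge0$;
\item[(iii)] the density of $X^1_t$ is at least $1/8$ on $[-2,0]$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $G_t\le CG_{2t}$ and $|\nabla G_t|\le Ct^{-1/2}G_{2t}$. So \eqref{eq:duhamel} gives the inequality between measures
\[
|\mu^\rho_t-G_t*\upsilon|\le C\int_0^t(t-s)^{-1/2}\,G_{2(t-s)}*\mu^\rho_s\,ds .
\]
Iterate this inequality. The $n$th term is at most $C^nt^{n/2}(n!)^{-1/2}\,G_{2t}*\upsilon$, and the mass of the remainder tends to zero. Hence
\[
|m_t-G_t*\upsilon|\le C\sqrt t\;G_{2t}*\upsilon\qquad(t\le1).
\]
The density $G_{2t}*\upsilon$ is a product of one dimensional factors. Each factor is at most $Ce^{-|\xi|}$, and at most $e^{-\xi^2/(4t)}$ for $\xi\ge0$. This proves (i) and (ii). On $[-2,0]$ the first marginal of $G_t*\upsilon$ is at least $\frac13\int_0^1G_t\,d\xi$, which tends to $1/6$ as $t\downarrow0$. This proves (iii).
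\end{proof}

\begin{lemma}\label{lem:heat}
Let $t_0\le1/10$, let $w$ be bounded and measurable on $[0,t_0]$, and define $Z_n$ and $\|w\|_*$ by \eqref{eq:Z}. Then
\begin{itemize}
\item[(i)] $\displaystyle\int_0^{t_0}|Z_1(s,r+1)|\,ds\le\frac1{10}\int_0^{t_0}|Z_1(s,r)|\,ds$ for $r>0$;
\item[(ii)] $\displaystyle\int_0^{t_0}\!\!\int_{\R^n}(1+|x|)|Z_n(s,x)|\,dx\,ds\le C_n\|w\|_*$, with $C_n$ depending only on $n$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $Z_n$ by zero for $s\ge t_0$.

(i) Let $f$ be the density of the first passage time of Brownian motion to level $1$. By the strong Markov property, $G_t(r+1)=\int_0^tf(\sigma)G_{t-\sigma}(r)\,d\sigma$. Therefore
\[
Z_1(s,r+1)=\int_0^{t_0}f(\sigma)\,Z_1(s+\sigma,r)\,d\sigma .
\]
The reflection principle and Chebyshev's inequality give $\int_0^{t_0}f\,d\sigma\le t_0\le1/10$.

(ii) Put $\Phi(r)=\int_0^\infty|Z_1(s,r)|\,ds$. By (i),
\[
\int_0^\infty(1+r)\Phi(r)\,dr\le C\|w\|_* ,
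\]
which settles the case $n=1$. Since $Z_n$ is obtained from $Z_{n+1}$ by integrating out one variable, it suffices to treat $n=2k+1$. With $r=|x|$, the heat kernel in that dimension is obtained from the one dimensional kernel by applying $(-\frac1{2\pi r}\partial_r)^k$. Hence
\[
r^{n-1}|Z_n(s,x)|\le C\sum_{j=0}^kr^j|\partial_r^jZ_1(s,r)| .
\]
For $r>0$ the function $Z_1$ is a smooth solution of $\partial_sZ_1+\frac12\partial_r^2Z_1=0$. The interior derivative estimate for the heat equation \cite[Section 2.3.3, Theorem 9]{Ev}, in reversed time, states that
\[
r^j|\partial_r^jZ_1(s,r)|\le\frac{C_j}{r^3}\int_s^{s+r^2}\!\!\int_{r/2}^{3r/2}|Z_1(\sigma,\xi)|\,d\xi\,d\sigma .
\]
The integral of the right hand side over $s\ge0$ is at most $C_jr^{-1}\int_{r/2}^{3r/2}\Phi(\xi)\,d\xi$. Multiplying by $1+r$ and integrating over $r>0$ gives at most $C\int_0^\infty(1+\xi)\Phi(\xi)\,d\xi\le C\|w\|_*$.
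\end{proof}

\end{document}
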